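# Reinforcement Learning from Partial Observation: Optimal Dependence on Dimension and Actions with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider partially observed Markov decision processes (POMDPs) with infinite state and observation spaces, $A$ actions, and horizon $H$. The transitions have rank $d$, the conditional law of the next two observations lies in a known space of dimension $D$, and the emissions have a left inverse of norm $\gamma$. We give an algorithm that finds an $\epsilon$-optimal policy in $\tilde O(dDA\gamma^2H^5/\epsilon^2)$ episodes, plus a term of order $1/\epsilon$. A lower bound shows that the product $dDA\gamma^2/\epsilon^2$ is necessary, up to logarithms.

Under the assumptions of Cai, Yang and Wang (2022), our result lowers their leading factor $d_{\rm s}^2d_{\rm o}^3A^6\gamma^6/\alpha^2$ to $d_{\rm s}^2d_{\rm o}A\gamma^2$ and removes their kernel condition. It rests on (i) low-dimensional instruments learned from the history, (ii) an adaptive design that controls all Bellman tests at once, and (iii) a determinant potential that charges each batch of episodes to the directions it explores.

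## 1 Introduction

A POMDP can be learned from polynomially many episodes when its observations determine the law of the latent state in a stable way (Jin et al., 2020). Cai, Yang and Wang (2022) carried this result to infinite spaces with a linear structure. Their Theorem 4.1 yields an $\epsilon$-optimal policy after
$$\tilde O\big(d_{\rm s}^2d_{\rm o}^3A^6\gamma^6H^5/(\alpha^2\epsilon^2)\big)\tag{1.1}$$
episodes. Here $d_{\rm s}$ and $d_{\rm o}$ count the basis distributions for states and for observation triples, and $\alpha\le1$ is the smallest eigenvalue of a kernel Gram matrix.

Later work gave sharper guarantees for general model classes. For rank $d$ and our reward scale, Chen, Bai and Mei (2022) obtain
$$\tilde O\big(dA\gamma^2H^4\log\mathcal N/\epsilon^2\big),\tag{1.2}$$
where $\mathcal N$ is a covering number of the class. This bound multiplies the number of parameters by an exploration cost $dA$. In our setting $\log \mathcal N$ can be of order $HdDA$ (Remark E.1), and (1.2) then becomes $d^2DA^2\gamma^2H^5/\epsilon^2$.

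We show that linear structure removes this exploration cost. We make three contributions. First, we prove an upper bound with leading term $dDA\gamma^2H^5/\epsilon^2$. The algorithm ignores rewards and learns a model that is accurate under every policy. Second, we prove a lower bound that matches in $d,D,A,\gamma$ and $\epsilon$ simultaneously. Third, we show that our assumptions follow from those behind (1.1), and improve that bound. We do not improve the power of $H$, and our guarantees are statistical rather than computational.

### 1.1 Related Work

Likelihood methods for revealing POMDPs and predictive state representations appear in Liu et al. (2022a,b), Zhan et al. (2022), Chen, Bai and Mei (2022), and Zhong et al. (2022). Wang et al. (2022) use a density estimation oracle. All these bounds contain the complexity of a model or density class. Chen et al. (2023) prove tabular lower bounds with a weakly revealing combination lock. Our hard instance is such a lock, with a code that depends on random contexts.

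Several of our tools come from earlier work. The value functions in Section 3.1 are those of Cai, Yang and Wang (2022); see also Uehara et al. (2022). Elimination by Bellman errors with a volumetric potential is due to Jiang et al. (2017). Hefny et al. (2015) use histories as instruments. We also use the change of density of Lewis (1978), design-weighted least squares as in Neu and Olkhovskaya (2020), log-determinant regularization as in Christiano (2014), and the conditioning argument of Marton (1996). Our second estimator combines ideas of Yatracos (1985) and Catoni (2012).

### 1.2 Notation

The letter $C$ denotes large absolute constants, and $\tilde O$ hides polylogarithmic factors in the problem parameters and $1/\delta$. We write $\sigma_k$ for the $k$-th largest singular value and $S^{+/2}$ for the square root of the pseudoinverse of $S\succeq0$. All selections are taken to be measurable.

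## 2 Background

### 2.1 POMDPs

At step $h\in[H]$, a latent state $s_h$ emits $o_h\sim\mathcal E_h(\cdot|s_h)$ in $\mathcal O$. The agent picks $a_h\in[A]$ and earns a known reward $r(o_h,a_h)\in[0,1]$. The next state follows $\mathcal T_h(\cdot|s_h,a_h)$.

The true model $\theta^*$ belongs to a known class $\Theta$. As in Cai, Yang and Wang (2022), the initial law $\mu$ and the first emission kernel are known. A policy $\pi$ maps observation histories to actions. It is $\epsilon$-optimal if its expected total reward is within $\epsilon$ of the maximum. An expectation without a model subscript refers to $\theta^*$.

### 2.2 Linear Function Approximations

Let $\mathcal B^\theta_h$ be the span of the densities $\mathcal T^\theta_{h-1}(\cdot|s,a)$, or the span of $\mu$ if $h=1$. Let $\mathbb O_h^\theta$ map the law of $s_h$ to that of $o_h$.

Fix $h<H$. Let $\mathbb U_a$ map the law of $s_h$ to the law of $(o_h,o_{h+1})$ when $a_h$ is set to $a$. Write $\tau$ for the history strictly before $o_h$, and $b(\tau)\in\mathcal B_h^{\theta^*}$ for the law of $s_h$ given $\tau$. Define
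$$u(\tau)=(u_a(\tau))_{a\in[A]},\qquad u_a(\tau)=\mathbb U_ab(\tau).$$

**Assumption 2.1 (Linear Structure).** For each $h<H$, we have $\dim\mathcal B_h^{\theta^*}\le d$. There is a known $D$-dimensional space $\Phi_h\subset L^1(\mathcal O^2)$ that contains every $u_a(\tau)$ almost surely under every policy.

**Assumption 2.2 (Stable Inversion).** For each $(\theta,h)$ there is a known function $\mathcal Z_h^\theta$ with $\sup_o\int|\mathcal Z_h^\theta(s,o)|\,ds\le\gamma$ whose integral operator satisfies $\mathbb Z_h^\theta\mathbb O_h^\theta b=b$ for all $b\in\mathcal B_h^\theta$.

No state features need to be known. The vectors $u(\tau)$ lie in the unknown space
$$U_h=\{(\mathbb U_ab)_a:b\in\mathcal B_h^{\theta^*}\}\cap\Phi_h^A.$$
We use $d$ only through $\dim U_h\le d$. Since $\mathbb U_ab$ determines $b$, we also have $\dim U_h\le D$, so we assume $d\le D$.

We call the following the *CYW conditions*. They are Assumptions 2.1 and 2.2 of Cai, Yang and Wang (2022), imposed for all models, steps and mixtures of policies.

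- The laws $\mu$, $\mathcal T_h^\theta(\cdot|s,a)$ and $p_{\theta,\pi}(s_h=\cdot\mid o_{h+1},\mathrm{do}(a_h))$ lie in the convex hull of known densities $\psi_1,\dots,\psi_{d_{\rm s}}$.
- The laws $p_{\theta,\pi}(o_{h:h+2}=\cdot\mid\mathrm{do}(a_h,a_{h+1}))$ lie in the convex hull of known densities $\phi_1,\dots,\phi_{d_{\rm o}}$.
- The inversion in Assumption 2.2 holds on the whole span of the $\psi_i$.

Section A shows that they imply our assumptions with $d\le d_{\rm s}$ and $D\le d_{\rm s}d_{\rm o}$.

## 3 Algorithm

Section 3.1 expresses model error through linear tests. Section 3.2 selects instruments and estimates the resulting moments. Section 3.3 assembles the algorithm. Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set
$$p=DA,\qquad \epsilon_0=\frac\epsilon{2H},\qquad \iota=\Big\lceil C\log\frac{2pH\gamma}{\epsilon_0\delta}\Big\rceil,\qquad m=d\iota,$$
$$\kappa=\frac{\epsilon_0}{16\gamma H},\qquad \lambda=\frac\kappa{6\iota^2},\qquad \eta=\frac\lambda6,\qquad R=\iota\Big\lceil\frac{6p}\kappa\Big\rceil.$$

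### 3.1 Bellman Tests

A *test* $\ell=(\zeta,v)$ consists of a rule $\zeta:\mathcal O\to[A]$ and a function $v:\mathcal O^2\to[-1,1]$. For $x\in L^1(\mathcal O^2)^A$, put
$$\langle x,\ell\rangle=\int v(o,o')\,x_{\zeta(o)}(o,o')\,do\,do',\qquad \|x\|=\sup_\ell\langle x,\ell\rangle.$$
Then $\|u(\tau)\|\le1$.

Fix $\theta$, $\pi$ and $F:\mathcal O^H\to[0,1]$. Let $W_h(o_{1:h-1},s)$ be the mean of $F$ when $\pi$ is continued in model $\theta$ from $s_h=s$ after the past $o_{1:h-1}$. Set $V_H=F$ and
$$V_h(o_{1:h})=\int W_h(o_{1:h-1},s)\,\mathcal Z_h^\theta(s,o_h)\,ds\qquad(h<H).$$
Since $|V_h|\le\gamma$, each history $\tau$ defines a test $\ell_h(\tau)$ by
$$\zeta(o)=\pi(\tau,o),\qquad v(o,o')=\frac{V_h(\tau,o)-V_{h+1}(\tau,o,o')}{2\gamma}.$$
Let $\mathcal L_h(\theta)$ contain these tests and their negatives, over all $\pi,F,\tau$.

**Lemma 3.1 (Error Identity).** Every test in $\mathcal L_h(\theta^*)$ vanishes on $U_h$. The tests built from any $(\theta,\pi,F)$ satisfy
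$$\mathbb E_{\theta,\pi}F-\mathbb E_\pi F=2\gamma\sum_{h<H}\mathbb E_\pi\langle u(\tau),\ell_h(\tau)\rangle.$$

The proof is in Section B.1.

### 3.2 Moment Estimation via Learned Instruments

**Coordinates.** Lewis (1978) proved that every $D$-dimensional subspace of $L^1$ has the form $\{w\,f^\top x:x\in\mathbb R^D\}$, where $w$ is a probability density, $\|f\|_2^2\le D$ pointwise, and $\int ff^\top w=I$.

Apply this to $\Phi_h$ and identify $\Phi_h^A$ with $\mathbb R^p$. A test acts as the vector with blocks $\int 1\{\zeta(o)=a\}\,vfw$, which we also denote by $\ell$. Bessel's inequality gives $\|\ell\|_2\le1$.

Let $G_\zeta$ be block diagonal with blocks $\int1\{\zeta(o)=a\}ff^\top w$. Let $\mathcal M$ be the closed convex hull of all matrices $\ell\ell^\top$ and $G_\zeta/D$. Its elements lie between $0$ and $I$. Averaging over constant rules shows that $I/p\in\mathcal M$.

**Lemma 3.2 (One-Episode Design).** For each $M\in\mathcal M$ there are an action law $\nu(a|o)$ and a function $\hat u(o,a,o')\in\mathbb R^p$ such that, when $a_h\sim\nu(\cdot|o_h)$,
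$$\mathbb E[\hat u\mid\tau]=u(\tau),\qquad \hat u^\top M\hat u\le16A,\qquad \|\hat u\|_2^2\le8Ap.$$

The proof is in Section B.2.

**Instrument Search.** The input is a policy $\pi$, a step $h$, and a test-valued map $\ell(\tau)$. The output is an *instrument* $g(\tau)\in\mathbb R^k$. Each sample below is a fresh episode that follows $\pi$ before step $h$.

1. *Whiten.* Let $S_1$ and $S_2$ be averages of $\ell(\tau)\ell(\tau)^\top$ over $R$ and $4\iota R$ samples. Put
$$S=\tfrac12(S_1+S_2),\qquad\chi(\tau)=1\{\ell(\tau)\ell(\tau)^\top\preceq RS_1\},\qquad e(\tau)=\tfrac12\chi(\tau)S^{+/2}\ell(\tau).$$
Thus $\|e\|_2^2\le R$. In later samples, apply Lemma 3.2 to $S$ and put $z=S^{1/2}\hat u$.
2. *Split.* Start with $P=I$. While $P$ has rank $r\ge1$, average $\|Pe\|_2^2\,Pzz^\top P$ over $64\iota R$ samples. Let $P'$ project onto the top $\lfloor r/2\rfloor$ eigenvectors of this average in the range of $P$. Record $P-P'$ and replace $P$ by $P'$. The recorded projections $P_1,\dots,P_J$ sum to $I$, and $J\le\iota$.
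3. *Compress.* For $k=1,2,4,\ldots$ up to $d$, let $\hat K_j$ be the average of $P_jez^\top P_j$ over $\lceil C\iota(k^2A/\lambda^2+kR)\rceil$ samples. Stop once some $\sigma_k(\hat K_j)\ge2\lambda/k$. Return $g=Ye$, where the rows of $Y$ are the top $k$ left singular vectors of that $\hat K_j$.

**Moments.** Suppose step $h$ has received policies $\pi_i$ and instruments $g_i\in\mathbb R^{k_i}$. Stack the blocks
$$B_i=\sqrt{k_i}\;\mathbb E_{\pi_i}[g_i(\tau)u(\tau)^\top]$$
and add zero rows to form $X_h\in\mathbb R^{m\times p}$. Its rows lie in $U_h$.

Fix a $1/2$-net $\mathcal C$ of the unit sphere of $\mathbb R^m$ with $|\mathcal C|\le5^m$. For each $c\in\mathcal C$ we maintain an estimate $\hat x_{h,c}$ of $X_h^\top c$. Block $i$ receives $k_iN$ episodes that follow $\pi_i$ before step $h$. Such an episode $t$ has weight
$$\omega_t=\frac{c_i^\top g_i(\tau_t)}{\sqrt{k_i}\,N},$$
where $c_i$ is the part of $c$ indexed by block $i$. We give two estimators.

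**Estimator I.** Set $N=\lceil C(\iota p/\eta^2+\iota Rp+Am^2R)\rceil$. For a block with instrument $g\in\mathbb R^k$, let $\mathcal M_k$ be the convex hull of the matrices $\xi\xi^\top\otimes M$ with $\xi\in\mathbb R^k$ a unit vector and $M\in\mathcal M$. Start from $\Sigma_0=0$. In episode $t$, do the following.

1. Let $Q_t$ maximize $\operatorname{tr}(Q\Sigma_{t-1})+\log\det Q$ over $\mathcal M_k$. Write it as a finite convex combination $\sum_j\mu_j\,\xi_j\xi_j^\top\otimes M_j$.
2. After observing $g_t=g(\tau_t)$, put $q_t=\sum_j\mu_j(\xi_j^\top g_t)^2$ and $M_t=\sum_j\mu_j(\xi_j^\top g_t)^2M_j/q_t$. If $q_t=0$, put $M_t=I/p$. Apply Lemma 3.2 to $M_t$ to get $\hat u_t$.
3. Put $y_t=(g_t\otimes\hat u_t)/\sqrt{32AR}$ and $\Sigma_t=\Sigma_{t-1}+y_ty_t^\top$.

The estimate is $\hat x_{h,c}=\sum_t\omega_t\hat u_t$, summed over all blocks of step $h$.

**Estimator II.** Fix an $\eta/8$-net $\mathcal X_h$, in the norm $\|\cdot\|$, of the possible values of $X_h^\top c$. Let $E=\max_h\log|\mathcal X_h|$. These values lie in a $p$-dimensional ball of radius $\sqrt{mR}$, so $E=O(p\iota)$ is always possible.

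Set $N=\lceil CA(E+m)/\eta^2\rceil$ and draw $a_h$ uniformly. For each pair $x,x'\in\mathcal X_h$, fix a test attaining $\|x-x'\|$. For these tests compute
$$T(\ell)=\frac1\beta\sum_t\operatorname{clip}_{[-1,1]}\!\big(\beta\omega_tA\,1\{a_t=\zeta(o_t)\}\,v(o_t,o_t')\big),\qquad\beta=\frac{\eta N}{16A},$$
where $(o_t,a_t,o'_t)$ is the value of $(o_h,a_h,o_{h+1})$ in episode $t$. Let $\hat x_{h,c}$ minimize $\max_\ell|\langle x,\ell\rangle-T(\ell)|$ over $x\in\mathcal X_h$.

### 3.3 Online Exploration via Elimination

**Algorithm 1.** Initialize every $\hat x_{h,c}$ to zero and repeat the following round.

1. Form
$$\hat\Theta=\{\theta\in\Theta:|\langle\hat x_{h,c},\ell\rangle|\le\eta\text{ for all }h<H,\ c\in\mathcal C,\ \ell\in\mathcal L_h(\theta)\}.$$
2. Look for $\theta,\theta'\in\hat\Theta$, a policy $\pi$ and $F:\mathcal O^H\to[0,1]$ with $\mathbb E_{\theta,\pi}F-\mathbb E_{\theta',\pi}F>\epsilon_0$. If there are none, return any $\hat\theta\in\hat\Theta$.
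3. Run $\pi$ for $\lceil C\iota/\kappa^2\rceil$ episodes. For both models and every $h$, estimate $\mathbb E_\pi\langle u(\tau),\ell_h(\tau)\rangle$ by averaging $v(o_h,o_{h+1})$. Select the step and test map with the largest absolute estimate. Negate the map if that estimate is negative.
4. Run the instrument search, append the new block to $X_h$, collect its episodes, and update $\hat x_{h,c}$.

The algorithm aborts if $\hat\Theta$ is empty, if a search returns nothing, or if a step would need more than $m$ rows.

## 4 Theory

Section 4.1 states the bounds. Section 4.2 reduces the upper bound to three lemmas.

### 4.1 Sample Efficiency

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, the following holds with probability at least $1-\delta$. Algorithm 1 returns a model $\hat\theta$ whose trajectory law is within $\epsilon/(2H)$ of the truth in total variation, under every policy. Hence an optimal policy of $\hat\theta$ is $\epsilon$-optimal, for every reward function. With Estimator I, the number of episodes is
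$$\tilde O\Big(\frac{dDA\gamma^2H^5}{\epsilon^2}+\frac{dD(D+d^2)A^2\gamma H^3}{\epsilon}\Big).$$
With Estimator II, it is $\tilde O(dDA^2\gamma^2H^5/\epsilon^2)$.

The first term dominates once $\epsilon\le\gamma H^2/(A(D+d^2))$. In that range the theorem improves the worst case of (1.2) by a factor $dA$. Estimator II improves it by a factor $d$ for every $\epsilon$.

**Corollary 4.2.** Under the CYW conditions, the same guarantee holds with
$$\tilde O\Big(\frac{d_{\rm s}^2d_{\rm o}A\gamma^2H^5}{\epsilon^2}+\frac{d_{\rm s}^3d_{\rm o}(d_{\rm s}+d_{\rm o})A^2\gamma H^3}\epsilon\Big)$$
episodes for Estimator I, and with
$$\tilde O\Big(\frac{d_{\rm s}A(d_{\rm o}A+d_{\rm s})\gamma^2H^5}{\epsilon^2}+\frac{d_{\rm s}^2d_{\rm o}A\gamma H^3}\epsilon\Big)$$
episodes for Estimator II.

Neither bound needs a kernel. Up to logarithms, the second never exceeds (1.1).

**Theorem 4.3.** Let $C\le d\le D$, $A\ge2$ and $\epsilon\le H/8$. Suppose $\min\{H,\gamma\}\ge C\log(DA\gamma H/\epsilon)$. There is a class of POMDPs satisfying Assumptions 2.1 and 2.2 on which finding an $\epsilon$-optimal policy with probability $1/2$ requires
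$$\Omega\Big(\frac{dDA\gamma^2H^2}{\epsilon^2\log(DA\gamma H/\epsilon)}\Big)$$
episodes.

In this range, the leading term of Theorem 4.1 is therefore minimax optimal up to $H^3$ and logarithms.

This optimality concerns Assumptions 2.1 and 2.2, and smaller classes may be easier. Under the CYW conditions, our lower bound has the factor $d_{\rm o}A\gamma^2/\epsilon^2$ (Remark E.1), which leaves the power of $d_{\rm s}$ open. For tabular POMDPs, our leading factor is $|\mathcal S||\mathcal O|^2A$. It improves the factor $|\mathcal S|^2A(|\mathcal O|+|\mathcal S|A)$ given by (1.2) only when $|\mathcal O|$ is below roughly $|\mathcal S|\sqrt A$.

### 4.2 Proof Sketch

The first lemma turns a Bellman error into $k$ informative directions, at a bounded cost per direction.

**Lemma 4.4 (Instrument Search).** Suppose $\mathbb E_\pi\langle u(\tau),\ell(\tau)\rangle\ge2\kappa$. With probability at least $1-C\iota^2e^{-\iota}$, the search uses $\tilde O(k(dA/\kappa^2+p/\kappa))$ episodes and returns $g\in\mathbb R^k$ with
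$$\mathbb E_\pi[gg^\top]\preceq I,\qquad\sigma_k\big(\mathbb E_\pi[gu^\top]S^{1/2}\big)\ge\lambda/k.$$

The second lemma bounds the error of all blocks together. The bound does not grow with their number, although they are chosen adaptively.

**Lemma 4.5 (Uniform Accuracy).** For either estimator, the following holds with probability at least $1-CHme^{-\iota}$. As long as all instruments satisfy $\mathbb E_{\pi_i}[g_ig_i^\top]\preceq I$, we have $\|\hat x_{h,c}-X_h^\top c\|\le\eta$ after every round, for all $h$ and $c\in\mathcal C$.

The third lemma shows that a block of $k$ rows multiplies a determinant by $2^k$.

**Lemma 4.6 (Determinant Growth).** Let $S$ be a convex combination of matrices $\ell\ell^\top$ with $\|\ell\|_2\le1$ and $\|X\ell\|_2\le4\eta$. Let $B\in\mathbb R^{k\times p}$ satisfy $\sigma_k(BS^{1/2})\ge\lambda/\sqrt k$. Then
$$\det(\eta^2I+X^\top X+B^\top B)\ge2^k\det(\eta^2I+X^\top X).$$

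Because $X_h$ has rank at most $d$, each step receives only $\tilde O(d)$ rows. Section C completes the argument, Section D proves the three lemmas, and Section E proves Theorem 4.3.

## References

- Cai, Q., Yang, Z. and Wang, Z. (2022). Reinforcement learning from partial observation: Linear function approximation with provable sample efficiency. *ICML*.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48.
- Chen, F., Bai, Y. and Mei, S. (2022). Partially observable RL with B-stability. arXiv:2209.14990.
- Chen, F., Wang, H., Xiong, C., Mei, S. and Bai, Y. (2023). Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.
- Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.
- Hefny, A., Downey, C. and Gordon, G. (2015). Supervised learning for dynamical system learning. *NeurIPS*.
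- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, C., Kakade, S., Krishnamurthy, A. and Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. arXiv:2006.12484.
- Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.
- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022a). When is partially observable reinforcement learning not scary? arXiv:2204.08967.
- Liu, Q., Netrapalli, P., Szepesvári, C. and Jin, C. (2022b). Optimistic MLE. arXiv:2209.14997.
- Marton, K. (1996). Bounding $\bar d$-distance by informational divergence. *Ann. Probab.* 24.
- Neu, G. and Olkhovskaya, J. (2020). Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*.
- Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
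- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Uehara, M., Sekhari, A., Lee, J., Kallus, N. and Sun, W. (2022). Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.
- Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2022). Embed to control partially observed systems. arXiv:2205.13476.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Zhan, W., Uehara, M., Sun, W. and Lee, J. (2022). PAC reinforcement learning for predictive state representations. arXiv:2207.05738.
- Zhong, H., Xiong, W., Zheng, S., Wang, L., Wang, Z., Yang, Z. and Zhang, T. (2022). GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

## A Examples

The linear kernel POMDPs of Cai, Yang and Wang (2022) have transitions spanned by $d_u$ densities and emissions spanned by $d_q$ known densities. Products of two emission densities span a valid $\Phi_h$. So Assumption 2.1 holds with $d\le d_u$ and $D\le d_q^2$. The next lemma covers their general setting.

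**Lemma A.1.** The CYW conditions imply Assumptions 2.1 and 2.2 with $d\le d_{\rm s}$ and $D\le d_{\rm s}d_{\rm o}$. They also allow $E=\tilde O(d_{\rm o}A+d_{\rm s})$ in Estimator II.

*Proof.* The rank bound and Assumption 2.2 are immediate. Let $\Phi^\circ$ be the span of the marginals of the $\phi_i$ on their first two coordinates. For $h=1$ we have $u_a\in\Phi^\circ$, and both remaining claims follow. Now fix $h\ge2$ and a model $\theta$.

**Representation.** The laws of $s_{h-1}$ under all policies span at most $d_{\rm s}$ dimensions. Choose a basis among them with at least half the supremal volume. By Cramer's rule, every such law has coefficients in $[-2,2]$. Let $\bar\pi$ be the uniform mixture of the corresponding policies and $\bar b$ its state law. Every law of $s_{h-1}$ is then at most $2d_{\rm s}\bar b$.

Let $\rho_{a',a}$ be the law of $o_{h-1:h+1}$ under $\bar\pi$ with $(a_{h-1},a_h)$ set to $(a',a)$. For bounded $\varphi$, write $\varphi\cdot\rho=\int\varphi(o)\rho(o,\cdot,\cdot)\,do$.

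Consider $x=\mathbb E_{\theta,\pi}[g(\tau)u(\tau)]$ with scalar $|g|\le1$. Conditioning on $s_{h-1}$ gives
$$x_a=\sum_{a'}\mathbb U_a\mathcal T_{a'}(F_{a'}\bar b),\qquad|F_{a'}|\le2d_{\rm s},$$
where $\mathcal T_{a'}$ is the transition operator at step $h-1$. Using adjoints, put $\varphi_{a'}=\mathbb Z_{h-1}^*F_{a'}$ and $F'_{a'}=\mathbb O_{h-1}^*\varphi_{a'}$.

The functions $F_{a'}$ and $F'_{a'}$ have equal integrals against the span of the $\psi_i$. By the condition on backward laws, this span contains $s\mapsto\bar b(s)\,p_\theta(o_h=o|s,a')$. Hence $\mathbb O_h\mathcal T_{a'}(F_{a'}\bar b)=\mathbb O_h\mathcal T_{a'}(F'_{a'}\bar b)$. Applying $\mathbb Z_h$ and then $\mathbb U_a$ yields
$$x_a=\sum_{a'}\varphi_{a'}\cdot\rho_{a',a},\qquad|\varphi_{a'}|\le2d_{\rm s}\gamma.\tag{A.1}$$

**Dimension.** Among the laws of $o_{h-1:h+1}$ over all models, policies and action pairs, choose a basis of their span. It has at most $d_{\rm o}$ members. For each member $\rho$, the functions $\varphi\cdot\rho$ span at most $d_{\rm s}$ dimensions, since they factor through $\mathcal B_h$ of its model. Let $\Phi_h$ be the sum of these spaces. By (A.1) it contains $\mathbb E_\pi[gu_a]$ for all bounded $g$. It therefore contains $u_a(\tau)$ almost surely.

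**Covering.** Rewrite (A.1) as $x_a=\varphi\cdot\rho_{1,a}+y_a$, where
$$\varphi=\sum_{a'}\varphi_{a'},\qquad y_a=\sum_{a'}\varphi_{a'}\cdot(\rho_{a',a}-\rho_{1,a}).$$
For a set $B\subset\mathcal O$, the function $1_B\cdot(\rho_{a',a}-\rho_{1,a})$ is a difference of laws of $(o_h,o_{h+1})$ under two policies. At step $h-1$, the first plays $a'$ on $B$ and $1$ elsewhere, and the second always plays $1$. This difference lies in $\Phi^\circ$, so $y_a\in\Phi^\circ$ by linearity and continuity.

Each $X_h^\top c$ is $\sqrt{mR}$ times an absolutely convex combination of such vectors $x$ from one model. So it has the same form, with polynomially bounded $\varphi$ and $y_a$.

Cover the tuples $(\rho_{1,a})_a$, which lie in dimension $d_{\rm o}A$, by tuples from actual models. For each center, the tuples $(\varphi\cdot\rho_{1,a})_a$ lie in dimension $d_{\rm s}$. The tuples $(y_a)_a$ lie in dimension $d_{\rm o}A$. Three volumetric covering bounds give the claim. ∎

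## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Take $\theta=\theta^*$, fix the past observations, and let $s_h$ have law $b\in\mathcal B_h^{\theta^*}$. Signed $b$ are handled by linearity. By Assumption 2.2, the mean of $V_h$ is $\int W_hb$.

Given $(s_h,o_h)$, the law of $s_{h+1}$ lies in $\mathcal B_{h+1}^{\theta^*}$. So $V_{h+1}$ and $W_{h+1}$ have the same conditional mean. For $h+1=H$ this holds by definition. Thus the mean of $V_{h+1}$ is also $\int W_hb$, which proves the first claim.

For general $\theta$, Assumption 2.2 gives $\mathbb E_{\theta,\pi}F=\mathbb EV_1(o_1)$, because all models share the law of $o_1$. Now telescope $V_1-V_H$ under $\theta^*$. ∎

### B.2 Proof of Lemma 3.2

First let $M=\sum_{i\in\mathcal I}\mu_i\ell_i\ell_i^\top+\sum_{i\notin\mathcal I}\mu_iG_{\zeta_i}/D$ be a finite convex combination, with $\ell_i=(\zeta_i,v_i)$. Set
$$\nu(a|o)=\frac1{2A}+\frac12\sum_i\mu_i1\{\zeta_i(o)=a\}.$$
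Let $G$ be block diagonal with blocks $\int\nu(a|o)ff^\top w\succeq I/(2A)$. Then
$$M'=\sum_{i\in\mathcal I}\mu_i\ell_i\ell_i^\top+\frac2DG$$
dominates both $M$ and $I/p$.

Given $(o,a,o')$, put $\tilde\ell_i=1\{\zeta_i(o)=a\}v_i(o,o')/\nu(a|o)$. Let $\tilde f\in\mathbb R^p$ equal $f(o,o')$ in block $a$ and zero elsewhere. Their means given $\tau$ are $\ell_i^\top u$ and $Gu$. Moreover,
$$\sum_{i\in\mathcal I}\mu_i\tilde\ell_i^2\le\frac2{\nu(a|o)}\le4A,\qquad\tilde f^\top G^{-1}\tilde f\le2AD.$$
The vector $y=\sum_{i\in\mathcal I}\mu_i\tilde\ell_i\ell_i+(2/D)\tilde f$ has conditional mean $M'u$. By Cauchy–Schwarz, $x^\top y\le(8A\,x^\top M'x)^{1/2}$ for all $x$.

Hence $\hat u=M'^{-1}y$ is unbiased and satisfies $\hat u^\top M'\hat u\le8A$. This gives $\hat u^\top M\hat u\le8A$ and $\|\hat u\|_2^2\le8Ap$. For general $M\in\mathcal M$, use a finite combination within $1/p$ in operator norm. ∎

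## C Proofs of Theorem 4.1 and Corollary 4.2

There are at most $Hm+1$ rounds. Hoeffding's inequality and a union bound give an event of probability at least $1-\delta$ on which three things hold. All estimates in step 3 are accurate to $\kappa$. Lemma 4.4 succeeds whenever its hypothesis holds. The conclusion of Lemma 4.5 holds. On this event we argue by induction over rounds.

By Lemma 3.1, $X_h\ell=0$ for all $\ell\in\mathcal L_h(\theta^*)$. Lemma 4.5 then gives $\theta^*\in\hat\Theta$. For any $\theta\in\hat\Theta$ and $\ell\in\mathcal L_h(\theta)$, it also gives
$$\|X_h\ell\|_2\le2\max_{c\in\mathcal C}|\langle X_h^\top c,\ell\rangle|\le4\eta.\tag{C.1}$$

Suppose the round does not return. One of $\theta,\theta'$ then misestimates $\mathbb E_\pi F$ by more than $\epsilon_0/2$. By Lemma 3.1, one of the means in step 3 exceeds $4\kappa$ in absolute value. The selected map thus has mean at least $2\kappa$, and Lemma 4.4 applies. By (C.1), Lemma 4.6 applies to the new block.

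Let $n\le m+d\le2m$ be the number of rows at step $h$, including the new block. Bessel's inequality gives $\|B_i\|_F^2\le k_i\mathbb E\|u\|_2^2$. Also $\|u\|_2^2\le p$, since each block of $u$ is a mean of $f$. All rows lie in $U_h$, so
$$2^n\le\det\Big(I+\eta^{-2}\sum_iB_i^\top B_i\Big)\le(1+2mp/\eta^2)^d\le2^m.$$
Thus $n\le m$ and the algorithm never aborts. When it returns, both $\hat\theta$ and $\theta^*$ belong to $\hat\Theta$, which gives the total variation bound. An optimal policy of $\hat\theta$ loses at most $2H\epsilon_0=\epsilon$.

A round that adds $k$ rows costs $k\cdot\tilde O(N+dA/\kappa^2+p/\kappa)$ episodes. The total is
$$\tilde O\big(Hd\,(N+dA/\kappa^2+p/\kappa)\big),\qquad1/\kappa=32\gamma H^2/\epsilon.$$
Substituting the two values of $N$ proves Theorem 4.1. Lemma A.1 then gives Corollary 4.2. ∎

## D Proofs for Section 4.2

### D.1 Proof of Lemma 4.4

**Whitening.** Split the sample defining $S_1$ into $\iota$ batches of size $n=\lceil6p/\kappa\rceil$. Add a fresh vector $\ell$ to one batch. The $n+1$ leverage scores sum to at most $p$. By exchangeability, the fresh score exceeds $1/2$ with probability at most $2p/(n+1)\le\kappa/3$. Otherwise $\ell\ell^\top$ is dominated by the sum of the outer products in the batch, and hence by $RS_1$.

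By Markov's inequality and independence of the batches, $\mathbb P(\chi=0\mid S_1)\le\kappa$ except with probability $3^{-\iota}$.

Apply Lemma F.1(a) to $\chi S_1^{+/2}\ell\ell^\top S_1^{+/2}\preceq RI$. It gives $\mathbb E[\chi\ell\ell^\top]\preceq2S_2+S_1\preceq4S$. Therefore $\mathbb E[ee^\top]\preceq I$. Lemma 3.2 gives $\|z\|_2^2\le16A$.

The matrix $K=\mathbb E[ez^\top]=\mathbb E[eu^\top]S^{1/2}$ has rank at most $d$. When $\chi=1$, the vector $\ell$ lies in the range of $S$. Since $|\langle u,\ell\rangle|\le1$,
$$\operatorname{tr}K=\tfrac12\mathbb E[\chi\langle u,\ell\rangle]\ge\kappa/2.$$

**Splitting.** Consider an iteration with rank $r$. Let $\hat\Gamma$ be the empirical matrix and $\Gamma$ its mean. Lemma F.1(a) gives $\Gamma\preceq2\hat\Gamma+AI$. Lemma F.1(b), applied to $\|Pe\|_2^2$, gives $\operatorname{tr}\hat\Gamma\le16A(2r+1)$.

All eigenvalues of $\hat\Gamma$ after the first $\lfloor r/2\rfloor$ are thus at most $96A$. Consequently, for every $j$,
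$$\mathbb E[\|P_je\|_2^2P_jzz^\top P_j]\preceq193AI,\qquad\mathbb E[\|P_jz\|_2^2P_jee^\top P_j]\preceq16AI.$$

**Compression.** Put $K_j=P_jKP_j$. Each summand of $\hat K_j$ has norm at most $4\sqrt{AR}$. Since $\sqrt{AR}/\lambda\le A/\lambda^2+R$, Lemma F.1(c) gives $\|\hat K_j-K_j\|_{\rm op}\le\lambda/k$ at every level $k$.

The traces of the $K_j$ sum to $\operatorname{tr}K$. So for some $j$,
$$\frac\kappa{2\iota}\le\sum_{i\le d}\sigma_i(K_j)\le\sum_{k=1,2,4,\ldots\le d}k\,\sigma_k(K_j).$$
Some level therefore has $\sigma_k(K_j)\ge3\lambda/k$, and the search stops by that level.

At the level where it stops, $\sigma_k(YK_j)\ge\lambda/k$. Since $YK_j=YKP_j$, we get $\sigma_k(YK)\ge\lambda/k$. Here $YK=\mathbb E[gu^\top]S^{1/2}$. Also $\mathbb E[gg^\top]\preceq YY^\top=I$. Summing the geometrically growing sample sizes gives the stated cost. ∎

### D.2 Proof of Lemma 4.5

**Estimator I.** We first bound the observed quadratic variation in one block. Let
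$$\Psi(\Sigma)=\max_{Q\in\mathcal M_k}\{\operatorname{tr}(Q\Sigma)+\log\det Q\}.$$
Then $\Psi(0)\le0$. Lemma 3.2 gives $y_t^\top Q_ty_t\le q_t/(2R)\le1/2$.

First-order optimality gives $\operatorname{tr}((Q-Q_t)(\Sigma_{t-1}+Q_t^{-1}))\le0$ on $\mathcal M_k$. For any $L\succ0$, we have $\log\det Q-\operatorname{tr}(QL)\le-\log\det L-kp$. Combining these facts with $L=Q_t^{-1}-y_ty_t^\top$ yields
$$\Psi(\Sigma_t)-\Psi(\Sigma_{t-1})\le-\log(1-y_t^\top Q_ty_t)\le q_t/R.$$

Sum over $t$. Bound the final value of $\Psi$ from below by evaluating at $\frac12(\xi\xi^\top\otimes M+I/(kp))\in\mathcal M_k$. For all unit $\xi$ and all $M\in\mathcal M$, this gives
$$\sum_t(\xi^\top g_t)^2\,\hat u_t^\top M\hat u_t\le64A\Big(\sum_tq_t+Rkp\iota\Big).$$
Each $q_t\in[0,R]$ has conditional mean at most one. By Lemma F.1(b), $\sum_tq_t\le2kN+R\iota$ except with probability $e^{-\iota}$. The right side is then at most $256AkN$.

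Now fix $h$, $c$, and a number $n\le m$. Put $Y_t=\omega_t\hat u_t$ for episodes in the first $n$ blocks of step $h$, and $Y_t=0$ for all other episodes. The conditional means of the $Y_t$ sum to $X_h^\top c$. On the event above, $\sum_i\|c_i\|_2^2\le1$ gives
$$\sup_{M\in\mathcal M}\sum_tY_t^\top MY_t\le\Lambda:=\frac{256A}N.$$
We always have $\|Y_t\|_2\le b:=A\sqrt{8DR}/N$.

Apply Lemma F.2 with $\beta_1=8\iota/\eta$ and $\beta_2=24m/\eta$. By the AM–GM inequality, $N\ge C\iota p\sqrt R/\eta$ and $N\ge CmA\sqrt{DR}/\eta$, so both values are admissible. Since $m\le D\iota$, each of
$$\frac{\log(2A)}{\beta_1},\qquad\beta_1D\Lambda,\qquad2\beta_2\Lambda,\qquad2\beta_2b^2\log(p+1)$$
is at most $\eta/8$. So the probability that the variation bound holds and the error exceeds $\eta$ is at most $e^{-12m}$. A union bound over $h,c,n$ completes this case.

**Estimator II.** Fix $h,c,n$ and one of the chosen tests. Put $Z_t=\omega_tA1\{a_t=\zeta(o_t)\}v(o_t,o'_t)$. The conditional means of the $Z_t$ sum to $\langle X_h^\top c,\ell\rangle$. Their conditional second moments sum to at most $A/N$.

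For all real $x$, we have $\exp(\operatorname{clip}_{[-1,1]}x)\le1+x+x^2$. The resulting exponential supermartingales give
$$|T(\ell)-\langle X_h^\top c,\ell\rangle|\le\frac{\beta A}N+\frac{2E+2m+\iota}\beta\le\frac\eta8,$$
except with probability $2e^{-2E-2m-\iota}$. Take a union bound over $h,c,n$ and the tests.

A net point $x$ within $\eta/8$ of $X_h^\top c$ now has objective value at most $\eta/4$. Hence so does $\hat x_{h,c}$. The test chosen for this pair shows $\|\hat x_{h,c}-x\|\le\eta/2$, and the claim follows. ∎

### D.3 Proof of Lemma 4.6

Put $L=\eta^2I+X^\top X$. Then $\|L^{1/2}S^{1/2}\|_F^2=\operatorname{tr}(LS)\le17\eta^2$. Apply Horn's product inequality for singular values to $(BL^{-1/2})(L^{1/2}S^{1/2})$, followed by AM–GM:
$$(\lambda^2/k)^k\le\prod_{i\le k}\sigma_i(BS^{1/2})^2\le\det(BL^{-1}B^\top)\,(17\eta^2/k)^k.$$
Therefore $\det(I+BL^{-1}B^\top)\ge(36/17)^k\ge2^k$. ∎

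## E Proof of Theorem 4.3

**Construction.** Set
$$n=\lfloor D/4\rfloor,\quad d_0=\min\{\lfloor d/2\rfloor,n\},\quad M=d_0n,\quad q=4\epsilon/H,\quad\varrho=9/\gamma.$$
Let $L=\lceil C'\log(DA\gamma H/\epsilon)\rceil$ for a large constant $C'$. The hypotheses ensure $4L\le H$, $2L\varrho\le1$ and $q\le1/2$.

A hidden bit $z$ initially equals one with probability $q$. There are $L$ stages of two steps each.

- At the first step of a stage, a uniform $i\in[d_0]$ is drawn and shown.
- At the second, $x\sim\frac12\delta_i+\frac12\mathrm{Unif}[n]$ is drawn and shown, and the state is $(i,x,z)$.

At both steps the agent also sees a fresh sign $y\in\{\pm1\}$ with mean $\varrho z$.

Call $c=(i,x)$ the context. Each context has probability at least $1/(2M)$. The model specifies a correct action $\theta_l(c)$ for the second step of stage $l$. Any other action at that step sets $z=0$. After the last stage, every step displays $z$ and pays reward $z$.

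**Assumptions.** The transitions have rank at most $2d_0$. Two consecutive observations within a stage have a fixed law for $(i,x)$, independent of the two signs. This needs four dimensions. A pair starting at a second step is described by $(x,y)$ and one further binary variable, apart from an independent uniform $i$. This needs $4n\le D$ dimensions. Later pairs need two.

At a second step, let $\psi_{i,z}$ be the state law given $(i,z)$. A left inverse is
$$\mathcal Z(\cdot,(x,y))=\sum_{i\le d_0}\Big(2\cdot1\{x=i\}-\frac1n\Big)\Big(\frac y\varrho\psi_{i,1}+\Big(1-\frac y\varrho\Big)\psi_{i,0}\Big).$$
Its norm is at most $3(1+2/\varrho)\le\gamma$. At other steps only $z$ must be recovered, either from $y/\varrho$ or directly.

**The event to be bounded.** Draw all $\theta_l(c)$ independently and uniformly. Put
$$n_0=\Big\lfloor\frac{10^{-6}}{Lq^2\varrho^2}\Big\rfloor\ge1,\qquad T=n_0\Big\lfloor\frac{MA}{128}\Big\rfloor.$$
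This $T$ has the order claimed in the theorem. Consider a learner that plays $\pi_1,\dots,\pi_T$ and outputs $\pi_{T+1}$.

Let $s_\theta(\pi)$ be the probability that $\pi$ is correct at all stages, given that $z=0$ initially. Given that $z=1$ initially, this probability is at most $(1+\varrho)^{2L}s_\theta(\pi)\le e\,s_\theta(\pi)$. Define
$$\mathcal G=\{s_\theta(\pi_t)>e^{-L/32}\text{ for some }t\le T+1\}.$$
The optimal value is $q(H-2L)\ge2\epsilon$. Outside $\mathcal G$ the output earns less than half of it. It therefore suffices to prove $\mathbb P(\mathcal G)\le1/4$.

**Two comparison processes.** Under $\mathbb P_1$, the final steps always display zero. Couple this process with the true one until a one is displayed. This gives
$$\mathbb P(\mathcal G)\le\mathbb P_1(\mathcal G)+Te^{1-L/32}\le\mathbb P_1(\mathcal G)+1/8.$$

Call a triple $(l,c,a)$ *exhausted* if it was played in at least $n_0$ earlier episodes. Define $\mathbb P_2$ like $\mathbb P_1$, except that playing an unexhausted triple also sets $z=0$.

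Given $\theta$, the two processes differ within an episode only after a correct unexhausted triple is played. At most $LMn_0$ episodes contain such a play. In these episodes each later sign is unbiased under $\mathbb P_2$. Under $\mathbb P_1$, the posterior probability of $z=1$ is at most $eq/(1-q)\le2eq$. Each sign thus contributes at most $(2eq\varrho)^2$ to the relative entropy, and
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le60L^2Mn_0q^2\varrho^2\le6\cdot10^{-5}LM.\tag{E.1}$$

**Analysis of $\mathbb P_2$.** This process can be simulated by asking whether $\theta_l(c)=a$ whenever $(l,c,a)$ becomes exhausted. There are at most $LMA/128$ such queries.

Call $(l,c)$ *closed* if one of its queries was answered yes, or if at least $A/2$ of its actions were queried. Given the simulation so far, the secrets of the open pairs are independent. Each is uniform on more than $A/2$ actions.

A query at an open pair succeeds with probability at most $2/A$. So the number $Z$ of such successes satisfies $\mathbb Ee^Z\le e^{LM/32}$, and $Z\le3LM/32$ except with probability $e^{-LM/16}$. At most $LM/64$ pairs close by the other criterion. Thus at most $LM/8$ pairs are closed. At least $L/2$ stages then have at most $M/4$ closed contexts.

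Condition on such a situation when $\pi_t$ is chosen. Run $\pi_t$ independently $j=\lfloor M/4\rfloor$ times with $z=0$. These runs reveal nothing about $\theta$. At each of the above stages in each run, the context is open and unseen in earlier runs with probability at least $1/4$. The action is then wrong with probability at least $1/2$. Hence
$$\mathbb E[s_\theta(\pi_t)^j]\le(7/8)^{jL/2}\le e^{-jL/16}.$$
Markov's inequality and a union bound give
$$\mathbb P_2(\mathcal G)\le(T+1)(e^{-LM/16}+e^{-jL/32})\le e^{-LM/400}.$$
By data processing and (E.1),
$$\mathbb P_1(\mathcal G)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log2}{LM/400}\le\frac18.$$
So $\mathbb P(\mathcal G)\le1/4$. ∎

**Remark E.1.** Two variants of the construction were used in the main text.

First, take $\lfloor H/4\rfloor$ stages and allow any nonempty set of correct actions in each context. Both assumptions still hold, and the class contains $\exp(\Omega(HdDA))$ distinct models.

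Second, take $d_0=1$. The same observation process can be generated with state $(x,z)$ or with state $(\theta_l(1,x),z)$. Give unreachable states private observation symbols. In any observation triple, at most one copy of $x$ is dependent on the remaining coordinates. The CYW conditions therefore hold with $d_{\rm s}=2\min\{n,A\}$ and $d_{\rm o}=O(n)$. The proof gives a lower bound $\tilde\Omega(d_{\rm o}A\gamma^2H^2/\epsilon^2)$ for this class.

## F Auxiliary Lemmas

Below, $\mathbb E_t$ denotes expectation given the past before time $t$, and all sums are finite.

**Lemma F.1 (Standard Concentration).**

(a) Adapted $p\times p$ matrices with $0\preceq Z_t\preceq bI$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\frac1{2b}\sum_t(\mathbb E_tZ_t-2Z_t)\Big)\le p.$$
In particular, the average $\bar Z$ of $n$ i.i.d. copies satisfies $\mathbb EZ\preceq2\bar Z+(4b\iota/n)I$ with probability at least $1-e^{-\iota}$.

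(b) Adapted scalars $Z_t\in[0,b]$ satisfy $\sum_tZ_t\le2\sum_t\mathbb E_tZ_t+b\iota$ with probability at least $1-e^{-\iota}$.

(c) Let a $p\times p$ matrix $Z$ satisfy $\|Z\|_{\rm op}\le b$, $\mathbb EZZ^\top\preceq\Lambda I$ and $\mathbb EZ^\top Z\preceq\Lambda I$. Then $\|\bar Z-\mathbb EZ\|_{\rm op}=O(\sqrt{\Lambda\iota/n}+b\iota/n)$ with probability at least $1-e^{-\iota}$.

*Proof.* For adapted symmetric $Y_t$, the process $\operatorname{tr}\exp\sum_t(Y_t-\log\mathbb E_te^{Y_t})$ is a supermartingale (Tropp, 2011). Take $Y_t=-Z_t/b$ and use $e^{-x}\le1-x/2$ on $[0,1]$ to get (a). Part (b) follows from $e^x\le1+2x$ on $[0,1]$. Part (c) is the rectangular matrix Bernstein inequality (Tropp, 2012). ∎

**Lemma F.2 (Concentration in the Test Norm).** Let $Y_t\in\mathbb R^p$ be adapted with $\|Y_t\|_2\le b$. Let $\mathcal G$ be the event that
$$\sup_{M\in\mathcal M}\sum_tY_t^\top MY_t\le\Lambda\quad\text{and}\quad\Big\|\sum_t(Y_t-\mathbb E_tY_t)\Big\|>\eta.$$
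Suppose $\mathbb P(\mathcal G)>0$. For $0<\beta_1\le1/(2b\sqrt D)$ and $0<\beta_2\le1/(2b)$,
$$\eta\le\frac{\log(2A)}{\beta_1}+\beta_1D\Lambda+\frac{\log(1/\mathbb P(\mathcal G))}{\beta_2}+2\beta_2\big(\Lambda+b^2\log(p+1)\big).$$

*Proof.* Let $\mathbb Q=\mathbb P(\cdot|\mathcal G)$. Write the centered sum as $\Delta_1+\Delta_2$, where
$$\Delta_1=\sum_t(Y_t-\mathbb E_t^{\mathbb Q}Y_t),\qquad\Delta_2=\sum_t(\mathbb E_t^{\mathbb Q}Y_t-\mathbb E_tY_t).$$
Then $\eta\le\mathbb E^{\mathbb Q}\|\Delta_1\|+\mathbb E^{\mathbb Q}\|\Delta_2\|$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, under any probability law we have
$$\mathbb Ee^{Z-Z^2}\le e^{\mathbb EZ}\qquad\text{whenever }|Z|\le1/2.\tag{F.1}$$

**The martingale part.** Fix $(o,o')$ and write $f=f(o,o')$. Let the subscript $a$ select block $a$. Define
$$\Xi(o,o')=\max_a\Big\{|f^\top\Delta_{1,a}|-\beta_1\sum_t(f^\top Y_{t,a})^2\Big\}.$$
Apply (F.1) successively under $\mathbb Q$, for both signs and each $a$. This gives $\mathbb E^{\mathbb Q}e^{\beta_1\Xi}\le2A$, and so $\mathbb E^{\mathbb Q}\Xi\le\log(2A)/\beta_1$. On $\mathcal G$, every test satisfies
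$$\langle\Delta_1,\ell\rangle\le\int\Xi w+\beta_1\sum_tY_t^\top G_\zeta Y_t\le\int\Xi w+\beta_1D\Lambda.$$
This accounts for the first two terms.

**The drift part.** Let $\mathrm{KL}_t$ be the relative entropy between the conditional laws of time $t$ under $\mathbb Q$ and $\mathbb P$. The variational formula for relative entropy and (F.1) give
$$(\mathbb E_t^{\mathbb Q}-\mathbb E_t)(\ell^\top Y_t)\le\frac{\mathrm{KL}_t}{\beta_2}+\beta_2\,\mathbb E_t^{\mathbb Q}(\ell^\top Y_t)^2.$$
Let $\Upsilon$ be the positive part of the largest eigenvalue of $\sum_t(\mathbb E_t^{\mathbb Q}Y_tY_t^\top-2Y_tY_t^\top)$. Since $\ell\ell^\top\in\mathcal M$ and $\|\ell\|_2\le1$, on $\mathcal G$ we obtain
$$\|\Delta_2\|\le\frac1{\beta_2}\sum_t\mathrm{KL}_t+\beta_2(2\Lambda+\Upsilon).$$
The chain rule gives $\mathbb E^{\mathbb Q}\sum_t\mathrm{KL}_t\le\log(1/\mathbb P(\mathcal G))$. Lemma F.1(a) under $\mathbb Q$ and Jensen's inequality give $\mathbb E^{\mathbb Q}\Upsilon\le2b^2\log(p+1)$. These are the remaining terms. ∎
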